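# Efficient plug-in estimators for joint stationary densities of moving average processes with unknown coefficients and rough innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an invertible moving average process of order $q\ge1$ with unknown coefficients and finite innovation variance, we estimate the joint density of any fixed number $d$ of consecutive observations at the rate $n^{-1/2}$. Our plug-in estimator obeys functional central limit theorems in $L_1$, $L_2$ and $C_0(\mathbb R^d)$. In place of a differentiable innovation density we assume weighted integrability of localized characteristic functions, with a stronger version for $C_0$. The frequency weight is $(\log|t|)^{1/(2m)}$, where $m+1$ is the least number of terms in a non-zero multiple, of degree below $d+q$, of the moving average polynomial. Under a weight of smaller order no estimator attains the rate for all admissible laws. The estimator is efficient if the innovations have finite Fisher information. Otherwise it attains the efficiency bound of the model with known coefficients.

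## 1. Introduction

A density with a convolution structure can often be estimated more accurately than its factors. For independent observations this goes back to Frees (1994). Giné and Mason (2007) prove limit theorems in $L_p$ and in the sup-norm for the corresponding local U-statistics, centered at their means. Convolutions of density estimators under Besov or Sobolev smoothness are studied by Nickl (2009) and by Chesneau, Comte and Navarro (2013).

In a time series the factors must be recovered from residuals. Saavedra and Cao (1999) do this for moving averages of order one. The work closest to ours is Schick and Wefelmeyer (2004), cited below as SW. For the one-dimensional stationary density of an MA($q$) process, they obtain functional convergence and efficiency of a plug-in estimator. Their $L_1$ result (Theorem 3) requires a moment of order above two and an absolutely continuous innovation density $f$ with $(1+|x|)f'\in L_1$. Their $C_0$ result (Theorem 4) also requires a fourth moment and $(1+|x|)f'\in L_2$.

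Later work has enlarged the class of processes. Linear processes of infinite order are treated in the sup-norm by Schick and Wefelmeyer (2007) and, under a bounded variation condition, in weighted $L_1$-norms by Schick and Wefelmeyer (2008). For autoregressive models see Truquet (2019) and Schick and Wefelmeyer (2023). These papers also concern the density of a single observation.

We improve the theorems of SW in three ways. First, we cover the joint density of $d$ consecutive observations for every fixed $d$, with no loss in the rate. Second, we weaken the conditions on the innovations to a logarithmic smoothness condition, whose sharp weight is determined by the sparse multiples of the moving average polynomial. Third, we keep the coefficients unknown, although the density need no longer be differentiable in them. Inserting an asymptotically normal estimator can then destroy the rate (Remark 2), so we construct an estimator whose accuracy adapts to the roughness of the innovations.

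To be specific, let
$$X_t=\varepsilon_t+\vartheta_1\varepsilon_{t-1}+\dots+\vartheta_q\varepsilon_{t-q}.$$
The following assumptions hold throughout. The innovations are i.i.d. copies of a variable $\varepsilon$ with law $F$, characteristic function $\varphi$ and $E\varepsilon^2<\infty$. We have $q\ge1$ and $\vartheta_q\ne0$, and $p_\vartheta(z)=1+\vartheta_1z+\dots+\vartheta_qz^q$ has no zero in the closed unit disk.

Fix $d\ge1$ and put $I=\{0,\dots,d+q-1\}$. For $t\in\mathbb R^d$, $\tau\in\mathbb R^q$ and $j\in I$, let $L_j^\tau t$ be the coefficient of $z^j$ in $(t_0+\dots+t_{d-1}z^{d-1})p_\tau(z)$. The vector $(X_0,X_{-1},\dots,X_{1-d})$ has characteristic function
$$\gamma(t)=\prod_{j\in I}\varphi(L_j^\vartheta t).$$
We estimate its density $g$. Define $m$ and $\kappa$ by
$$m+1=\min_{t\ne0}\#\{j:L_j^\vartheta t\ne0\},\qquad \kappa=1+\frac{m-1}{d}.$$
No non-zero multiple of $p_\vartheta$ is a monomial, so $1\le m\le q$.

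Fix an even, nonnegative $\chi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$, and set
$$\ell(t)=\log(3+|t|),\qquad \varphi_l(t)=E[\chi(\varepsilon-l)e^{\mathrm it(\varepsilon-l)}].$$
Our smoothness condition is
$$\sum_{l\in\mathbb Z}(1+|l|)\,\|\ell^{1/(2m)}\varphi_l\|_{p\kappa}<\infty. \tag{$A_p$}$$
We use $p=2$ for convergence in $L_1$ and $L_2$, and $p=1$ for convergence in $C_0$. For compactly supported $F$ the condition reduces to $\ell^{1/(2m)}\varphi\in L_{p\kappa}$. The hypotheses of SW imply the respective conditions for every $d$ (Remark 1).

Sections 2 and 3 treat the estimation of $\vartheta$ and $F$. These estimators do not depend on $d$, $m$ or $p$. Section 4 gives the functional expansion of the plug-in estimator, and Section 5 its limit and efficiency. Section 6 shows that the logarithmic weight cannot be reduced. All limits are for fixed $d$, $\vartheta$ and $F$. We do not claim that the exponent $p\kappa$ or the factor $1+|l|$ is optimal.

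## 2. Estimation of the coefficients

We observe $X_{1-r},\dots,X_n$, where $r=\lceil n/\log n\rceil$. As in SW, we start from some $n^{1/2}$-consistent estimator $\vartheta^0$. Write $1/p_\tau(z)=\sum_s\alpha_s(\tau)z^s$ and
$$e_j(\tau)=\sum_{s=0}^{j+r-1}\alpha_s(\tau)X_{j-s},\qquad \varepsilon_j(\tau)=\sum_{s=0}^\infty\alpha_s(\tau)X_{j-s},\qquad D_j(\tau)=\varepsilon_j(\tau)-\varepsilon_j.$$
A dot denotes the gradient in $\tau$, and $\dot\varepsilon_j=\dot\varepsilon_j(\vartheta)$. The $i$th coordinate of $\dot\varepsilon_j$ is $-\sum_s\alpha_s(\vartheta)\varepsilon_{j-i-s}$. Hence $\Sigma=\operatorname{Cov}\dot\varepsilon_1$ is invertible for non-degenerate $F$. The letters $C$ and $c$ denote positive constants.

On a small closed ball $U$ around $\vartheta$, the coefficient $\alpha_s$ and its derivatives up to order three are bounded by $C\rho^s$ with $\rho<1$. The derivatives of orders one to three of $e_j$ and $\varepsilon_j(\cdot)$ are therefore bounded on $U$ by
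$$W_j=1+C\sum_{s\ge1}\rho^s|X_{j-s}|.$$
This sequence is stationary and square-integrable. Both $W_j$ and $D_j(\tau)$ are predictable for the filtration $\mathcal F_j=\sigma(\varepsilon_s:s\le j)$.

Put
$$k_n=\lceil\log n\rceil,\quad T_n=\exp(n^{q/(q+1)}),\quad \eta_n=n^{-1/2}\ell(k_n)^{1/4},\quad \lambda_k=(\ell(k)/n)^{1/2}.$$
The difference $e_j-\varepsilon_j(\cdot)$ and its first three derivatives are $O_p(\rho^r)$, uniformly on $U$ and in $j>-q$. Since $T_n\rho^r$ decreases faster than every power of $n$, these truncation errors are negligible in all estimates below.

For an integer $k$ and a locally absolutely continuous complex function $h$, let
$$|h|_k^2=\frac12\int_{k-1}^{k+1}(|h|^2+|h'|^2)\,dt,\qquad a_k=|\varphi|_k.$$
This is a Hilbert norm on $[k-1,k+1]$. It dominates a multiple of the sup-norm there, and $|h_1h_2|_k\le C|h_1|_k|h_2|_k$. Also $|e^{\mathrm iy\cdot}|_k^2=1+y^2$.

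In this section the only smoothness assumption is
$$a_k=O(\ell(k)^{-1/(2q)}). \tag{2.1}$$
It follows from $(A_p)$ by Lemma 5 below, and it gives
$$a_k\le C\lambda_k,\qquad |k|>T_n. \tag{2.2}$$
We want an estimator with the property
$$\sup_{k\in\mathbb Z}\ \lambda_k^{-1}a_k\min\{1,(1+|k|)\|\hat\vartheta-\vartheta\|\}=O_p(1). \tag{R}$$
The term $k=0$ shows that (R) implies $n^{1/2}$-consistency. The converse holds if
$$\sup_k|k|a_k\ell(k)^{-1/2}<\infty. \tag{2.3}$$
If (2.3) fails, then (R), applied at fixed $k$ with arbitrarily large $|k|a_k\ell(k)^{-1/2}$, gives $\hat\vartheta-\vartheta=o_p(n^{-1/2})$.

We begin with a self-normalized inequality of the type in Bercu and Touati (2008). The proof uses the hyperbolic cosine argument of Pinelis (1994).

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be square-integrable martingale differences in a separable Hilbert space, and let $V=\sum_j(\|\xi_j\|^2+E(\|\xi_j\|^2\mid\mathcal F_{j-1}))$. Then, for $x,y>0$,*
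$$P\Big(\Big\|\sum_j\xi_j\Big\|\ge x,\ V\le y\Big)\le2e^{-x^2/(4y)}.$$

*Proof.* Let $u(s)=\cosh\|z+s\xi\|$ and $b=\|\xi\|$. Convexity of the norm and $\sinh v\le v\cosh v$ give $u''(s)\le b^2u(s)\le b^2e^{sb}u(0)$. Moreover $u'(0)=u(0)w$, where $w$ is real-linear in $\xi$ and $|w|\le b$. Taylor's formula and $e^b-b\le e^{b^2}$ yield
$$e^{-b^2}u(1)\le u(0)(1+we^{-b^2})\le u(0)(1+w+b^2).$$
Successive conditioning gives $E[e^{-\theta^2V}\cosh(\theta\|\sum_j\xi_j\|)]\le1$. Now use Markov's inequality with $\theta=x/(2y)$. □

Let $Z_{j0}(\tau)=1$ and $Z_{j\nu}(\tau)=\tanh e_{j-\nu}(\tau)$ for $\nu=1,\dots,q$. Bars denote averages over $j=1,\dots,n$. Define
$$\Phi_{\nu,\tau}(t)=\frac1n\sum_{j=1}^nZ_{j\nu}(\tau)e^{\mathrm ite_j(\tau)},\qquad \beta_{k\nu}(\tau)=\frac1n\sum_{j=1}^nZ_{j\nu}(\tau)e^{\mathrm ikD_j(\tau)},$$
$$R_k(\tau)=\max_{0\le\nu\le q}|\Phi_{\nu,\tau}-\beta_{k\nu}(\tau)\varphi|_k.$$
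The statistic $\hat\sigma^2=1+n^{-1}\sum_je_j(\vartheta^0)^2$ is consistent for $\sigma^2=1+E\varepsilon^2$. Set $\hat\lambda_k=8(q+1)^{1/2}\hat\sigma\lambda_k$, and let $\bar\varphi$ be the empirical characteristic function of $\varepsilon_1,\dots,\varepsilon_n$.

**Lemma 2.**

(a) *For each $B$, we have $R_k(\tau)/\lambda_k=O_p(1)$ uniformly in $|k|\le T_n$ and $\|\tau-\vartheta\|\le Bn^{-1/2}$. Also $\sup_k|\bar\varphi-\varphi|_k/\lambda_k=O_p(1)$.*

(b) *With probability tending to one, $R_k(\tau)\le\hat\lambda_k$ for all $k_n\le|k|\le T_n$ and $\|\tau-\vartheta\|\le2\eta_n$.*

*Proof.* We have
$$|e^{\mathrm i(y+D)\cdot}-e^{\mathrm ikD}e^{\mathrm iy\cdot}|_k\le C(1+|y|)|D|.$$
Thus $\Phi_{\nu,\tau}-\beta_{k\nu}(\tau)\varphi$ differs from the average of martingale differences
$$M_{k\nu}(\tau)=\frac1n\sum_jZ_{j\nu}(\tau)e^{\mathrm ikD_j(\tau)}(e^{\mathrm i\varepsilon_j\cdot}-\varphi)$$
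by a term whose $|\cdot|_k$-norm is uniformly $O_p(n^{-1/2})$ in (a) and $O_p(\eta_n)=o_p(\lambda_{k_n})$ in (b).

The event $\Omega_n=\{\sum_j(2+2\varepsilon_j^2+3\sigma^2)\le6n\sigma^2\}$ has probability tending to one. Lemma 1 gives
$$P(|M_{k\nu}(\tau)|_k\ge x\sigma\lambda_k,\ \Omega_n)\le2(3+|k|)^{-x^2/24}.$$
In either case the parameter ball has a net of mesh $n^{-1/2}/(1+|k|)$ with at most $C(3+|k|)^{2q}$ points. The weight $Z_{j\nu}e^{\mathrm ikD_j}$ has Lipschitz constant at most $W_{j-\nu}+|k|W_j$. Passing to the net therefore costs $O_p(n^{-1/2})$, uniformly in $k$.

Sum the probability bound over the nets and over $k$. For (a), let $x$ be large. For (b), take $x=7(q+1)^{1/2}$; the sum is then at most $C\sum_{k\ge k_n}k^{-2}$. Finally, $\bar\varphi-\varphi=M_{k0}(\vartheta)$ for all $k$. □

The next lemma shows that a wrong parameter value is detected by
$$B_k(\tau)=\max\Big\{1-|\beta_{k0}(\tau)|,\ \max_{1\le\nu\le q}|\beta_{k\nu}(\tau)-\bar Z_\nu(\tau)\beta_{k0}(\tau)|\Big\}.$$

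**Lemma 3.** *Assume (2.1). There is $c>0$ such that, with probability tending to one, for all $1\le k\le T_n$ and $\|\tau-\vartheta\|\le2\eta_n$,*
$$c\min\{1,k\|\tau-\vartheta\|\}\le B_k(\tau)\le2\bar Wk\|\tau-\vartheta\|.$$

*Proof.* Put $\delta=\tau-\vartheta$. We have
$$\beta_{k\nu}-\bar Z_\nu\beta_{k0}=\frac1n\sum_j(Z_{j\nu}-\bar Z_\nu)(e^{\mathrm ikD_j}-1).$$
The upper bound follows from $|D_j|\le\|\delta\|W_j$.

By Taylor's formula, the displayed average differs from $\mathrm ik(G_n\delta)_\nu$ by at most $2k^2\|\delta\|^2n^{-1}\sum_jW_j^2$, where $G_n$ has rows $n^{-1}\sum_j(Z_{j\nu}-\bar Z_\nu)\dot\varepsilon_j^\top$. Uniformly in the present range of $\tau$, the matrix $G_n$ converges in probability to a triangular matrix with diagonal entries $-\operatorname{Cov}(\tanh\varepsilon,\varepsilon)\ne0$. This proves the lower bound for $k\|\delta\|\le c_0$ if $c_0$ is small.

Now let $k\|\delta\|\ge c_0$. We have $D_j(\tau)=\sum_{s\ge1}d_s\varepsilon_{j-s}$, where $p_\tau(z)\sum_sd_sz^s=-\sum_i\delta_iz^i$. Thus $\max_{s\le q}|d_s|\ge\|\delta\|/C$. Since $\varphi$ vanishes at infinity, $F$ is non-lattice, and there is $c_1>0$ with
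$$|E(e^{\mathrm ikD_j}\mid\mathcal F_{j-q-1})|=\prod_{s=1}^q|\varphi(kd_s)|\le\sup_{|u|\ge c_0/C}|\varphi(u)|\le1-3c_1.$$
The variables $e^{\mathrm ikD_j}$ minus these conditional means are bounded martingale differences along each residue class modulo $q$. Azuma's inequality gives $P(|\beta_{k0}(\tau)|>1-2c_1)\le Ce^{-cn}$.

For each $k$, take a net of the parameter values in question, with the same mesh as before. Together these nets have $O(T_n^{2q+1})=e^{o(n)}$ points. Hence $|\beta_{k0}(\tau)|\le1-c_1$ throughout, with probability tending to one. □

For the frequencies below $k_n$ we use a one-step estimator with a series estimate of the score, in the manner of Beran (1974) and Newey (1988). Let $J=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $J=\infty$ otherwise. By Huber (1981, Theorem 4.2),
$$J=\sup_{h\in C_c^\infty}\{2Eh'(\varepsilon)-Eh(\varepsilon)^2\}\in(0,\infty]. \tag{2.4}$$

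Let $u(x)$ be the vector of the functions $\cos tx$ and $\sin tx$ with $t\in k_n^{-1}\mathbb Z\cap[0,2k_n]$. Put
$$\Gamma=E[u(\varepsilon)u(\varepsilon)^\top]+k_n^{-2}\mathrm{Id},\qquad v=Eu'(\varepsilon),\qquad J_n=v^\top\Gamma^{-1}v.$$
Let $\hat\Gamma$, $\hat v$ and $\hat J_n$ be the versions in which expectations are replaced by averages over the residuals $e_j(\vartheta^0)$. With $Y_j(\tau)=k_n\tanh(\dot e_j(\tau)/k_n)$, taken coordinatewise, set
$$S(\tau)=\frac1n\sum_j(Y_j(\tau)-\bar Y(\tau))u(e_j(\tau))^\top,\qquad \Sigma_n(\tau)=\frac1n\sum_j(Y_j(\tau)-\bar Y(\tau))\dot e_j(\tau)^\top,$$
$$\tilde\vartheta=\vartheta^0-\hat J_n^{-1}\Sigma_n(\vartheta^0)^{-1}S(\vartheta^0)\hat\Gamma^{-1}\hat v.$$
If an inverse does not exist, take $\tilde\vartheta=\vartheta^0$. For $J<\infty$ write
$$s_j=J^{-1}\Sigma^{-1}(\dot\varepsilon_j-E\dot\varepsilon_1)\,(f'/f)(\varepsilon_j).$$

**Lemma 4.** *Assume (2.1). Then $J_n\to J$, and for large $n$*
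$$\max_{|k|\le k_n}(1+|k|)a_k\le CJ_n^{1/2},\qquad \tilde\vartheta-\vartheta=O_p((nJ_n)^{-1/2}).$$
*If $J<\infty$, then $\sup_k|k|a_k<\infty$ and $\tilde\vartheta-\vartheta=\bar s+o_p(n^{-1/2})$.*

*Proof.* We have $J_n=\max_b(2b^\top v-b^\top\Gamma b)$. For $h\in C_c^\infty$, let $b^\top u$ be the Fourier partial sum of the $2\pi k_n$-periodic extension of $h$. The Fourier transform of $h$ decays rapidly. So $\|b\|$ stays bounded, and $b^\top u$ and $b^\top u'$ converge pointwise and boundedly to $h$ and $h'$. By (2.4), $\liminf J_n\ge J$.

The function $h_n=v^\top\Gamma^{-1}u$ satisfies $Eh_n'(\varepsilon)=J_n\ge Eh_n(\varepsilon)^2$. If $J<\infty$, integration by parts gives
$$E(h_n+f'/f)^2(\varepsilon)\le J-J_n.$$
Thus $J_n\to J$ in all cases, and $h_n\to-f'/f$ in $L_2(F)$ if $J<\infty$.

Next apply $(b^\top v)^2\le J_nb^\top\Gamma b$ to the real and imaginary parts of
$$e^{\mathrm itx}\qquad\text{and}\qquad k_n(e^{\mathrm i(t+1/k_n)x}-e^{\mathrm itx}),$$
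where $t$ is a grid point with $|t|\le k_n+1$. In each case $b^\top\Gamma b\le E\varepsilon^2+2$. Since $\varphi'$ and $\varphi''$ are bounded, we obtain $|t|(|\varphi(t)|+|\varphi'(t)|)\le C(1+J_n^{1/2})$, first on the grid and then between grid points. This proves the assertions about $a_k$.

Write $O^*(x_n)$ for a term that is $O_p(x_nk_n^C)$ for some $C$. The dimension of $u$, its first two derivatives, $\Gamma^{-1}$ and $\hat\Gamma^{-1}$ are bounded by powers of $k_n$. Hence
$$\hat\Gamma^{-1}\hat v-\Gamma^{-1}v,\qquad \hat J_n-J_n,\qquad \Sigma_n(\vartheta^0)-\Sigma_n(\vartheta)$$
are all $O^*(n^{-1/2})$. Also $\Sigma_n(\vartheta)\to\Sigma$ in probability.

The variables $Y_j$, $\dot Y_j$ and $Y_j\dot\varepsilon_j^\top$ at $\vartheta$ are predictable and bounded by $Ck_nW_j$. Their averages against $u(\varepsilon_j)-Eu(\varepsilon)$ or $u'(\varepsilon_j)-v$ are therefore $O^*(n^{-1/2})$, and the same holds for $\dot\varepsilon_j$. The second derivatives of $S$ are $O^*(1)$ uniformly on $U$. It follows that $S(\vartheta)=O^*(n^{-1/2})$ and
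$$S(\vartheta^0)=S(\vartheta)+\Sigma_n(\vartheta)(\vartheta^0-\vartheta)v^\top+O^*(n^{-1}).$$
Consequently
$$\tilde\vartheta-\vartheta=-J_n^{-1}\Sigma_n(\vartheta)^{-1}\frac1n\sum_j(Y_j(\vartheta)-\bar Y(\vartheta))(h_n(\varepsilon_j)-Eh_n(\varepsilon))+O^*(n^{-1}).$$
By orthogonality of martingale differences, the average is $O_p((J_n/n)^{1/2})$. Since $J_n$ is bounded by a power of $k_n$, this gives the rate. For $J<\infty$ the expansion follows from the $L_2$-convergence of $h_n$ to $-f'/f$ and of $Y_j(\vartheta)$ to $\dot\varepsilon_j$. □

We now correct $\tilde\vartheta$ at the high frequencies. Let $\tilde U$ be the closed ball of radius $\eta_n$ around $\tilde\vartheta$, and put
$$Q_k(\tau)=\max\Big\{\max_{\tau'\in\tilde U}|\Phi_{0,\tau'}|_k-|\Phi_{0,\tau}|_k,\ \max_{1\le\nu\le q}|\Phi_{\nu,\tau}-\bar Z_\nu(\tau)\Phi_{0,\tau}|_k\Big\}.$$
The second entry measures dependence between residuals through characteristic functions; compare Velasco (2022). Let $\hat\vartheta$ be the point closest to $\tilde\vartheta$ in the compact set
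$$\mathcal C=\{\tau\in\tilde U:Q_k(\tau)\le3\hat\lambda_k\text{ for all }k_n\le k\le T_n\}.$$
Ties are broken lexicographically, and $\hat\vartheta=\tilde\vartheta$ if $\mathcal C$ is empty.

**Theorem 1.** *Under (2.1), the estimator $\hat\vartheta$ satisfies (R). If $J<\infty$, then $\hat\vartheta-\vartheta=\bar s+o_p(n^{-1/2})$. If $J=\infty$, then $\hat\vartheta-\vartheta=o_p(n^{-1/2})$.*

*Proof.* With probability tending to one, $\vartheta\in\tilde U$ and the conclusions of Lemmas 2(b) and 3 hold. Since $|\beta_{k0}|\le1=\beta_{k0}(\vartheta)$, we then have
$$|Q_k(\tau)-a_kB_k(\tau)|\le2\hat\lambda_k,\qquad \tau\in\tilde U,\quad k_n\le k\le T_n. \tag{2.5}$$
As $B_k(\vartheta)=0$, we get $\vartheta\in\mathcal C$ and thus $\|\hat\vartheta-\vartheta\|\le2\|\tilde\vartheta-\vartheta\|$. Lemma 4 now yields (R) for $|k|\le k_n$, and also the assertion for $J=\infty$.

For $k_n\le k\le T_n$, (2.5) gives $a_kB_k(\hat\vartheta)\le5\hat\lambda_k$, and Lemma 3 yields (R) in this range. Negative $k$ are covered by $a_{-k}=a_k$, and $|k|>T_n$ by (2.2).

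If $J<\infty$, then $ka_k$ is bounded, so $a_kB_k(\tilde\vartheta)=O_p(n^{-1/2})=o_p(\lambda_{k_n})$ uniformly in $k$. By (2.5), $\tilde\vartheta\in\mathcal C$ and hence $\hat\vartheta=\tilde\vartheta$ with probability tending to one. □

## 3. Estimation of the innovation law

In this section and the next, $\hat\vartheta$ is any estimator satisfying (R). Select the frequency blocks
$$\hat{\mathcal K}=\{k:|k|<k_n\}\cup\{k:k_n\le|k|\le T_n,\ |\Phi_{0,\hat\vartheta}|_k>2\hat\lambda_k\}.$$
Let $\hat K$ be the function with Fourier transform $\sum_{k\in\hat{\mathcal K}}\chi(\cdot-k)$. It is a real Schwartz function with integral one, and it may take negative values. We use the residual-based kernel estimator
$$\hat f(x)=\frac1n\sum_{j=1}^n\hat K(x-e_j(\hat\vartheta)).$$
Its Fourier transform is $\hat\varphi=\sum_{k\in\hat{\mathcal K}}\chi(\cdot-k)\Phi_{0,\hat\vartheta}$.

Thresholding of empirical coefficients is a familiar device; see Efromovich (1985), Donoho, Johnstone, Kerkyacharian and Picard (1996) and, for characteristic functions, Duval and Kappus (2018). Our construction inspects more than polynomially many blocks. If it is known that $a_k=O(|k|^{-b})$ for some $b>0$, then $T_n=n^{1/(2b)}$ already gives (2.2), and the proofs remain valid with this choice.

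We measure the error in two norms,
$$\|h\|_{\mathcal E}=\sup_k\ell(k)^{-1/2}|h|_k,\qquad N(h)=\Big(\sum_k\big(\ell(k)^{1/(2m)}|h|_k\big)^{p\kappa}\Big)^{1/(p\kappa)}.$$
Let $\mathcal E$ be the space on which the first is finite. By *local* convergence we mean convergence in $|\cdot|_k$ for each $k$. Put $\zeta(t)=t\varphi(t)$.

**Theorem 2.** *Suppose $N(\varphi)<\infty$ and (R) holds. Then*
$$\|\hat\varphi-\varphi\|_{\mathcal E}=O_p(n^{-1/2}),\qquad N(\hat\varphi-\varphi)=o_p(1),$$
*and, for each $k$,*
$$|\hat\varphi-\bar\varphi-\mathrm i(\hat\vartheta-\vartheta)^\top E[\dot\varepsilon_1]\,\zeta|_k=o_p(n^{-1/2}).$$

*Proof.* Since $m\le q$, the assumption $N(\varphi)<\infty$ implies (2.1). Write $\Phi=\Phi_{0,\hat\vartheta}$ and $\delta=\hat\vartheta-\vartheta$. The symbol $C_n$ stands for variables that are $O_p(1)$ and do not depend on $k$. Lemma 2(a) and (R) give
$$|\Phi-\varphi|_k\le R_k(\hat\vartheta)+a_k\min\{2,\bar W|k|\|\delta\|\}\le C_n\lambda_k,\qquad|k|\le T_n.$$
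If $k\notin\hat{\mathcal K}$, this bound and (2.2) show that $a_k\le C_n\lambda_k$. By Lemma 2(b), with probability tending to one, $a_k\ge\lambda_k$ for all $k\in\hat{\mathcal K}$ with $|k|\ge k_n$. Hence, for all $k$,
$$\big|\mathbf 1[k\in\hat{\mathcal K}]\Phi-\varphi\big|_k\le C_n\big(\min\{a_k,\lambda_k\}+\lambda_k\mathbf 1[|k|<k_n]\big).$$
Multiply the function on the left by $\chi(\cdot-k)$ and sum over $k$. The result is $\hat\varphi-\varphi$, and at most three summands contribute to each local norm. The first assertion follows at once. The second follows by dominated convergence, because the blocks $|k|<k_n$ contribute at most $n^{-1/2}$ times a power of $\log n$.

On a fixed block, $\hat\varphi=\Phi$ for large $n$. There Taylor's formula gives
$$\Big|\Phi-\bar\varphi-\mathrm it\,\delta^\top\frac1n\sum_j\dot\varepsilon_je^{\mathrm it\varepsilon_j}\Big|_k\le C\|\delta\|^2\frac1n\sum_j(1+|\varepsilon_j|)W_j^2+o_p(n^{-1}),$$
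with $C$ depending on $k$. The right side is $O_p(n^{-1})$, since $W_j$ and $\varepsilon_j$ are independent. By the ergodic theorem in Hilbert space, the average on the left converges locally to $E[\dot\varepsilon_1]\varphi$. □

## 4. Functional convergence of estimators for the joint densities

Let $\mathbb B$ be $C_0(\mathbb R^d)$ if $p=1$, and either $L_1(\mathbb R^d)$ or $L_2(\mathbb R^d)$ if $p=2$. For functions $h=(h_j)_{j\in I}$, let $P_\tau(h)$ be the inverse Fourier transform of $\prod_jh_j(L_j^\tau t)$. Write $g_\tau=P_\tau(\varphi,\dots,\varphi)$, so that $g=g_\vartheta$. Our plug-in estimator is
$$\hat g=P_{\hat\vartheta}(\hat\varphi,\dots,\hat\varphi).$$
For $d=1$ this is the estimator of SW with the kernel $\hat K$:
$$\hat g(x)=\int\hat f\Big(x-\sum_{i=1}^q\hat\vartheta_iy_i\Big)\prod_{i=1}^q\hat f(y_i)\,dy.$$

Let $\mathcal D$ consist of the functions $h=\sum_{l\in\mathbb Z}e^{\mathrm il\cdot}u_l$ with $\sum_lN(u_l)<\infty$. The norm $\|h\|_{\mathcal D}$ is the infimum of these sums. It is at most $N(h)$ and dominates a multiple of the sup-norm.

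Put $\omega_M=\sum_{|k|\le M}\chi(\cdot-k)$. For $h\in\mathcal D$, dominated convergence gives $\omega_Mh\to h$ and $\omega_M'h\to0$ in $\mathcal D$ as $M\to\infty$. Truncation and mollification show that $C_c^\infty$ is dense in $\mathcal D$.

**Lemma 5.** *Condition $(A_p)$ implies $N(\varphi)<\infty$ and $\varphi'\in\mathcal D$.*

*Proof.* The function $\varphi_l$ is the Fourier transform of a measure on $[-1,1]$. So $\varphi_l$, $\varphi_l'$ and $\varphi_l''$ are convolutions of $\varphi_l$ with Schwartz functions that do not depend on $l$. Since $\ell(k)\le(1+|t-k|)\ell(t)$,
$$\ell(k)^{1/(2m)}(|\varphi_l|_k+|\varphi_l'|_k)\le C\int\frac{\ell(t)^{1/(2m)}|\varphi_l(t)|}{(1+|t-k|)^2}\,dt.$$
Jensen's inequality gives $N(\varphi_l)+N(\varphi_l')\le C\|\ell^{1/(2m)}\varphi_l\|_{p\kappa}$. Now use $N(e^{\mathrm il\cdot}h)\le C(1+|l|)N(h)$ and
$$\varphi=\sum_le^{\mathrm il\cdot}\varphi_l,\qquad\varphi'=\sum_le^{\mathrm il\cdot}(\mathrm il\varphi_l+\varphi_l').\qquad\square$$

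The following lemma explains the role of $m$. It allows one factor to grow logarithmically, as the estimation error does. Its proof contains an elementary inequality of the type of Brascamp and Lieb (1976).

**Lemma 6.** *If $U$ is small enough, then for $\tau\in U$ and $i\in I$,*
$$\|P_\tau(h)\|_{\mathbb B}\le C\|h_i\|_{\mathcal E}\prod_{j\ne i}\|h_j\|_{\mathcal D}. \tag{4.1}$$
*The map $(\tau,h)\mapsto P_\tau(h)\in\mathbb B$ is jointly continuous if $h_i$ ranges over a ball of $\mathcal E$ with the topology of local convergence and the other $h_j$ range over $\mathcal D$.*

*Proof.* By the definition of $m$, the forms $L_j^\vartheta$ still contain a basis after any $m$ of them are deleted. If $U$ is small, the finitely many bases so obtained have determinants bounded away from zero for $\tau\in U$. It follows that, for every $t$, at least $m+1$ of the numbers $|L_j^\tau t|$ are at least $c\|t\|$. Therefore
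$$\ell(L_i^\tau t)^{1/2}\le C\prod_{j\ne i}\ell(L_j^\tau t)^{1/(2m)}. \tag{4.2}$$

Multiplying $h_j$ by $e^{\mathrm il\cdot}$ only translates $P_\tau(h)$. By multilinearity and density, it suffices to prove (4.1) with $N(h_j)$ in place of $\|h_j\|_{\mathcal D}$, and for compactly supported $h_j$, $j\ne i$. Their product vanishes outside a ball, so we may also replace $h_i$ by $\omega_Mh_i$ for some $M$.

Define $h^*(t)=\sum_k(1+|t-k|)^{-3}|h|_k$. We first show
$$\|P_\tau(h)\|_{\mathbb B}\le C\Big\|\prod_jh_j^*(L_j^\tau\cdot)\Big\|_p. \tag{4.3}$$
For $C_0$ and $L_2$ this follows from $|h|\le Ch^*$ by Fourier inversion and Plancherel's theorem.

For $L_1$, split the inverse transform of a function $h$ with the partition $\chi(\cdot-l)$, and let $h^{[l]}$ be the transform of the $l$th piece. With $\tilde\chi$ the transform of $\chi$,
$$h^{[l]}(t)=\frac1{2\pi}\sum_k\int\chi(t-v-k)h(t-v)\tilde\chi(v)e^{\mathrm ilv}\,dv.$$
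Apart from $e^{\mathrm ilv}$, the $k$th integrand is supported in an interval of length two and has first-order Sobolev norm at most $C(1+|t-k|)^{-3}|h|_k$. Parseval's identity and the triangle inequality give
$$\sum_l(1+l^2)|h^{[l]}(t)|^2\le Ch^*(t)^2. \tag{4.4}$$
Now $P_\tau(h)$ is the sum of the terms $P_\tau((h_j^{[l_j]})_j)$ over $(l_j)\in\mathbb Z^I$. Each term is supported in a linear image of a cube of side two, so its $L_1$-norm is at most $C$ times its $L_2$-norm. The Cauchy–Schwarz inequality with weights $\prod_j(1+l_j^2)$, Plancherel's theorem and (4.4) yield (4.3).

Next, $h_i^*\le C\|h_i\|_{\mathcal E}\ell^{1/2}$. For $j\ne i$, the function $w_j=\ell^{1/(2m)}h_j^*$ has sup-norm and $L_{p\kappa}$-norm at most $CN(h_j)$. Normalize $h_j$ so that both norms are at most one. By (4.2) and (4.3), it remains to bound the $L_p$-norm of $\prod_{j\ne i}w_j(L_j^\tau t)$.

For given $t$, delete the $m-1$ smallest factors. The remaining forms contain one of our bases, with index set $S$. Each deleted factor is at most the geometric mean of the $d$ factors in $S$, and all factors are at most one. Hence
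$$\prod_{j\ne i}w_j(L_j^\tau t)^p\le\sum_S\prod_{j\in S}w_j(L_j^\tau t)^{p\kappa},$$
where the sum runs over the bases that avoid $i$. A linear substitution bounds the integral of each summand by $C$. This proves (4.1).

For continuity, consider a convergent sequence of arguments. By (4.1), at an arbitrarily small cost we may replace the entries $j\ne i$ by fixed functions in $C_c^\infty$. The $i$th entries can then be multiplied by a fixed $\omega_M$. After this they converge in $\mathcal E$, and they too may be replaced by a fixed function in $C_c^\infty$. For such arguments $P_\tau(h)$ is continuous in $\tau$ even in the Schwartz space. □

Assume $(A_p)$, and define the linear map
$$Ah=\sum_{i\in I}P_\vartheta(\varphi,\dots,\varphi,h,\varphi,\dots,\varphi),\qquad h\in\mathcal E,$$
where $h$ stands in position $i$. Put
$$\psi(y)=A(e^{\mathrm iy\cdot}-\varphi)=\sum_{i\in I}\big(g_i(\cdot\mid y)-g\big),\qquad\mathbb H_n=\frac1n\sum_{j=1}^n\psi(\varepsilon_j).$$
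Here $g_i(\cdot\mid y)$ is the conditional density of $(X_0,\dots,X_{1-d})$ given $\varepsilon_{-i}=y$. It is a translate of a fixed element of $\mathbb B$. So $\psi$ is bounded and continuous, and $E\psi(\varepsilon)=0$.

Let $\dot g$ be the gradient of $g_\tau$ at $\vartheta$, and let $g'$ be the sum of the $d$ partial derivatives of $g$, both in the sense of distributions. With $\mu=p_\vartheta(1)E\dot\varepsilon_1$, set
$$\Delta=\dot g-\mu g'\quad\text{if (2.3) holds},\qquad \Delta=0\quad\text{otherwise}.$$
We can now state the main result.

**Theorem 3.** *Let $d\ge1$, assume $(A_p)$, and let $\hat\vartheta$ satisfy (R), as the estimator of Theorem 1 does. Then $g$ and the components of $\Delta$ belong to $\mathbb B$, and*
$$\|\hat g-g-\mathbb H_n-(\hat\vartheta-\vartheta)^\top\Delta\|_{\mathbb B}=o_p(n^{-1/2}).$$
*The sequence $n^{1/2}\mathbb H_n$ has a centered Gaussian limit $\mathbb H$ in $\mathbb B$.*

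*Proof.* Lemmas 5 and 6 give $g\in\mathbb B$. Call a random sequence *admissible* if it is $O_p(1)$ in $\mathcal E$ and tight for local convergence. With high probability such a sequence lies in a subset of a ball of $\mathcal E$ that is compact for local convergence. The continuity in Lemma 6 is uniform along such sets. Hence, if one entry of $P_\tau(h)$ is admissible, each of the following operations changes $P_\tau(h)$ by $o_p(1)$:

- replacing that entry by an admissible one whose difference from it tends to zero locally in probability;
- replacing the other entries by their non-random limits in probability in $\mathcal D$;
- replacing $\tau$ by $\vartheta$, uniformly for $\tau$ between $\vartheta$ and $\hat\vartheta$.

The sequence $V_n=n^{1/2}(\bar\varphi-\varphi)$ is admissible by Lemma 2(a) and the central limit theorem in Hilbert space. So $AV_n=n^{1/2}\mathbb H_n$ is tight in $\mathbb B$. The scalar central limit theorem, applied to continuous linear functionals, identifies its Gaussian limit.

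Put $\delta_n=n^{1/2}(\hat\vartheta-\vartheta)$. Let $\zeta_*=\zeta$ under (2.3) and $\zeta_*=0$ otherwise. In the second case $\delta_n=o_p(1)$. In both cases, therefore, $\zeta_*\in\mathcal E$ and $\delta_n(\zeta-\zeta_*)\to0$ locally in probability.

*The effect of estimating $F$.* By Theorem 2, $U_n=n^{1/2}(\hat\varphi-\varphi)$ is admissible and differs locally by $o_p(1)$ from $V_n+\mathrm i\delta_n^\top E[\dot\varepsilon_1]\zeta_*$. Also $\hat\varphi\to\varphi$ in $\mathcal D$ in probability. Telescoping gives
$$
\begin{aligned}
n^{1/2}(\hat g-g_{\hat\vartheta})&=\sum_{i\in I}P_{\hat\vartheta}(\hat\varphi,\dots,\hat\varphi,U_n,\varphi,\dots,\varphi)\\
&=n^{1/2}\mathbb H_n+\delta_n^\top E[\dot\varepsilon_1]A(\mathrm i\zeta_*)+o_p(1).
\end{aligned}\tag{4.5}
$$
Since $\sum_jL_j^\vartheta t=p_\vartheta(1)\sum_st_s$, under (2.3) we have
$$A(\mathrm i\zeta)=-p_\vartheta(1)g'. \tag{4.6}$$

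*The effect of estimating $\vartheta$.* Let $M=\lfloor\|\hat\vartheta-\vartheta\|^{-1}\rfloor$ and $\varphi^\circ=\omega_M\varphi$, with $\omega_\infty=1$. Then $\varphi^\circ\to\varphi$ and $(\varphi^\circ)'\to\varphi'$ in $\mathcal D$ in probability.

The function $\varphi-\varphi^\circ$ has non-zero local norms only for $|k|\ge M$, and $\omega_M\zeta$ only for $|k|\le M+1$. Condition (R) therefore gives
$$\|n^{1/2}(\varphi-\varphi^\circ)\|_{\mathcal E}=O_p(1),\qquad \|\delta_n\|\,\|\omega_M\zeta\|_{\mathcal E}=O_p(1). \tag{4.7}$$
Moreover $n^{1/2}(\varphi-\varphi^\circ)$ tends to zero locally in probability. By telescoping, $g_\tau^\circ=P_\tau(\varphi^\circ,\dots,\varphi^\circ)$ satisfies $g_\tau^\circ-g_\tau=o_p(n^{-1/2})$ for $\tau=\vartheta$ and for $\tau=\hat\vartheta$.

For each $j$, the forms other than $L_j^\tau$ span all linear forms. So there are continuous functions $c_{\nu ij}$ on $U$ with
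$$\frac{\partial L_j^\tau}{\partial\tau_\nu}=\sum_{i\ne j}c_{\nu ij}(\tau)L_i^\tau.$$
Let $P_\tau^{ij}(h_1,h_2;h)$ denote $P_\tau$ with $h_1$ in position $i$, $h_2$ in position $j$ and $h$ elsewhere. Differentiating the Fourier transform along $\tau_v=\vartheta+v(\hat\vartheta-\vartheta)$, we obtain
$$n^{1/2}(g_{\hat\vartheta}^\circ-g_\vartheta^\circ)=\int_0^1\sum_{\nu=1}^q\sum_{i\ne j}c_{\nu ij}(\tau_v)P_{\tau_v}^{ij}\big(\delta_{n\nu}\omega_M\zeta,(\varphi^\circ)';\varphi^\circ\big)\,dv.$$
The first entry differs locally by $o_p(1)$ from $\delta_{n\nu}\zeta_*$, and it is admissible by (4.7). Hence
$$n^{1/2}(g_{\hat\vartheta}-g)=\sum_{\nu=1}^q\delta_{n\nu}\sum_{i\ne j}c_{\nu ij}(\vartheta)P_\vartheta^{ij}(\zeta_*,\varphi';\varphi)+o_p(1). \tag{4.8}$$
The inner sum lies in $\mathbb B$. It equals $\dot g_\nu$ under (2.3), as its Fourier transform shows, and it is zero otherwise. Adding (4.5) and (4.8) and using (4.6) completes the proof. □

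**Remark 1.** We check that the hypotheses of SW are covered, whatever $d$. Let $\pi_l=P(|\varepsilon-l|<1)$, so that $|\varphi_l|\le\pi_l$.

If $f$ has bounded variation, then $|\varphi_l(t)|\le Cv_l/(1+|t|)$, where $v_l$ is $\pi_l$ plus the variation of $f$ on $[l-1,l+1]$. If $(1+|x|)f'\in L_1$, then $\sum_l(1+|l|)v_l<\infty$. This gives $(A_2)$, and also $(A_1)$ when $m\ge2$, with only a second moment. It gives (2.3) as well, so every $n^{1/2}$-consistent estimator satisfies (R).

For $m=1$, assume the hypotheses of Theorem 4 of SW and put $u_l^2=\int_{l-1}^{l+1}(f^2+f'^2)$. Then $\sum_l(1+l^2)u_l^2<\infty$, so $\sum_lu_l<\infty$. From $|\varphi_l|\le\pi_l^{1/4}|\varphi_l|^{3/4}$, Hölder's inequality and Plancherel's theorem,
$$\|\ell^{1/2}\varphi_l\|_1\le C\pi_l^{1/4}u_l^{3/4}.$$
The fourth moment and another application of Hölder's inequality give $(A_1)$.

Bounded variation together with a moment of order $b>2$ also suffices for $(A_2)$. To see this, use $|\varphi_l(t)|\le C\pi_l^{1/b}(v_l/(1+|t|))^{1-1/b}$. □

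**Remark 2.** Ordinary $n^{1/2}$-consistency of $\hat\vartheta$ is not enough for a plug-in argument. Take $q=d=1$ and centered gamma innovations with shape $3/4$. Their density is unbounded. The finitely many $\varphi_l$ that meet the singularity are $O(|t|^{-3/4})$, and the others have exponentially small $v_l$. So $(A_2)$ holds.

The derivative of $\gamma$ in $\vartheta$ is $t\varphi(t)\varphi'(\vartheta t)$. It has exact order $|t|^{-1/2}$ and is not square-integrable. By Fatou's lemma, $\|g_\tau-g\|_2/|\tau-\vartheta|\to\infty$ as $\tau\to\vartheta$. Thus, even with $F$ known, $g_{\vartheta^0}$ is not $n^{1/2}$-consistent in $L_2$ if $n^{1/2}(\vartheta^0-\vartheta)$ has a non-degenerate normal limit. □

## 5. Efficiency of estimators for the joint densities

Consider the local parameters $\vartheta+n^{-1/2}b$ and $(1+n^{-1/2}h)F$, where $b\in\mathbb R^q$ and $h=h_0-Eh_0(\varepsilon)$ with $h_0\in C_c^\infty$. These $h$ form a dense subspace of the centered functions in $L_2(F)$. We call an estimator efficient in $\mathbb B$ if its standardized error is tight and each continuous linear functional of it is regular and efficient in the sense of the convolution theorem.

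For $J<\infty$ we use the following result from SW, (5.1)–(5.4). The model is locally asymptotically normal. If a real functional has derivative $b_*^\top b+E[h_*(\varepsilon)h(\varepsilon)]$ along the local parameters, with $h_*$ centered, then an estimator of it is regular and efficient exactly when its error is
$$\frac1n\sum_j\Big\{h_*(\varepsilon_j)+\big(b_*-E[\dot\varepsilon_1]E[(h_*f'/f)(\varepsilon)]\big)^\top s_j\Big\}+o_p(n^{-1/2}). \tag{5.1}$$

**Theorem 4.** *Assume $(A_p)$ and use the estimator $\hat\vartheta$ of Theorem 1.*

(a) *If $J<\infty$, then $n^{1/2}(\hat g-g)\Rightarrow\mathbb H+Z^\top\Delta$ in $\mathbb B$, where $Z\sim N(0,J^{-1}\Sigma^{-1})$ is independent of $\mathbb H$. The estimator $\hat g$ is efficient.*

(b) *If $J=\infty$, then $n^{1/2}(\hat g-g)\Rightarrow\mathbb H$ in $\mathbb B$. The estimator $\hat g$ is efficient in the model in which $\vartheta$ is fixed and known, even if the innovations are observed.*

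*Proof.* Theorems 1 and 3 give tightness. They also show that, up to $o_p(n^{-1/2})$, the error $\hat g-g$ is the average of $\psi(\varepsilon_j)+s_j^\top\Delta$ in case (a) and of $\psi(\varepsilon_j)$ in case (b). These are stationary ergodic square-integrable martingale differences. The terms $\psi(\varepsilon_j)$ and $s_j$ are uncorrelated, because $\dot\varepsilon_j-E\dot\varepsilon_1$ is centered and independent of $\varepsilon_j$. The martingale central limit theorem gives the limits.

The Fourier transform $\varphi^h$ of $hF$ is a multiple of $\varphi$ plus a convolution of $\varphi$ with a Schwartz function. So $N(\varphi^h)<\infty$. Telescoping and Lemma 6 show that the derivative of $g$ in the direction $h$ is $A\varphi^h=E[\psi(\varepsilon)h(\varepsilon)]$.

Thus $\psi$ is the efficient influence function in the model of i.i.d. innovations with known $\vartheta$. Our data are a function of $n+r+q\sim n$ innovations, and (b) follows.

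In case (a), Lemma 4 gives (2.3), so the sequence $\vartheta+n^{-1/2}b$ satisfies (R). By (4.8) and Lemma 6, the derivative of $g$ along the local parameters is $b^\top\dot g+E[\psi(\varepsilon)h(\varepsilon)]$. The Fourier transform of $f'$ is $-\mathrm i\zeta$, so (4.6) yields
$$E[(\psi f'/f)(\varepsilon)]=A(-\mathrm i\zeta)=p_\vartheta(1)g'.$$
For every continuous linear functional, (5.1) therefore coincides with the expansion of $\hat g$. □

## 6. Sharpness of the logarithmic weight

The next result applies to all estimators, including those that use $\vartheta$ and the innovations $\varepsilon_{1-r-q},\dots,\varepsilon_n$. It produces a single innovation law at which the rate fails, so it is a converse to results for fixed $F$. The proof combines Fano's inequality (see Tsybakov, 2009) with perturbations at infinitely many scales, a device found in Birgé (1986).

**Theorem 5.** *Fix $\vartheta$ and $d$. Let $w\ge1$ be nondecreasing on $[0,\infty)$ with $w(t)=o(\log t)$ as $t\to\infty$. For every sequence of estimators $\hat g_n$ there is a continuous innovation density, supported in $[-1,1]$ and satisfying*
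$$w(|\cdot|)^{1/(2m)}\varphi\in L_1\cap L_\infty,$$
*such that $n^{1/2}\|\hat g_n-g\|\to\infty$ in probability along a subsequence, in each of the $L_1$-, $L_2$- and sup-norms.*

*Proof.* Choose $t_*$ such that exactly $m+1$ of the numbers $L_j^\vartheta t_*$ are non-zero, and let $\mathcal A$ be the set of their absolute values. Let $f_0$ be an even $C^\infty$ density supported in $[-1,1]$, with characteristic function $\tilde f_0$. For integers $N_1<N_2<\cdots$ put
$$b_\nu=(\nu/\log N_\nu)^{1/(2m)},\qquad S_\nu=\{N_\nu^3+jN_\nu:1\le j\le N_\nu\}.$$
By letting $N_\nu$ grow fast enough, we can arrange two properties.

1. We have $b_\nu w(N_\nu^4)^{1/(2m)}\le2^{-\nu-1}/(m+1)$.
2. The numbers $\pm au$ with $a\in\mathcal A$ and $u\in S_\nu$ have modulus at most $N_\nu^4/2$. They are at distance at least $cN_\nu$ from each other, from zero, and from the corresponding numbers of all other levels.

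Draw $u_\nu$ independently and uniformly from $S_\nu$, and define
$$f(x)=f_0(x)\Big(1+\sum_{\nu\ge1}b_\nu\sum_{a\in\mathcal A}\sin(au_\nu x)\Big).$$
This is a continuous density between $f_0/2$ and $3f_0/2$, with
$$\varphi(t)=\tilde f_0(t)+\sum_\nu\frac{b_\nu}{2\mathrm i}\sum_{a\in\mathcal A}\big(\tilde f_0(t+au_\nu)-\tilde f_0(t-au_\nu)\big).$$
Multiply the $\nu$th term by $w(|t|)^{1/(2m)}$ and split at $|t|=N_\nu^4$. Since $\tilde f_0$ decays rapidly, the product has $L_1$-norm and sup-norm at most $Cb_\nu w(N_\nu^4)^{1/(2m)}$. By property 1, every such $f$ satisfies the stated smoothness condition.

By property 2, for $u\in S_\nu$ and $a\in\mathcal A$,
$$|\varphi(\pm au)|=\tfrac12b_\nu\mathbf 1[u=u_\nu]+O(1/N_\nu).$$
Consequently
$$|\gamma(ut_*)|=(b_\nu/2)^{m+1}\mathbf 1[u=u_\nu]+O(1/N_\nu), \tag{6.1}$$
uniformly in $u$ and in the choice of $f$.

Let $K$ be a cube containing the supports of all resulting densities $g$. Put $n_\nu=\lceil\nu^{-1/2}b_\nu^{-2}\log N_\nu\rceil$, and let $\hat u_\nu$ maximize
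$$\Big|\int_Ke^{\mathrm iut_*^\top x}\hat g_{n_\nu}(x)\,dx\Big|$$
over $u\in S_\nu$. By (6.1), for large $\nu$ we have $\hat u_\nu=u_\nu$ on the event
$$E_\nu=\Big\{\int_K|\hat g_{n_\nu}-g|\le\tfrac13(b_\nu/2)^{m+1}\Big\}.$$

Condition on the frequencies of all other levels. Since $f\ge f_0/2$, the $N_\nu$ possible densities have pairwise chi-square divergences, and hence Kullback–Leibler divergences, at most $Cb_\nu^2$. The estimator uses $O(n_\nu)$ independent innovations. Fano's inequality gives
$$P(E_\nu)\le\frac{Cn_\nu b_\nu^2+\log2}{\log N_\nu}\to0,$$
where $P$ includes the random choice of $f$. By Fatou's lemma, some fixed $f$ has $\liminf_\nu P_f(E_\nu)=0$.

Finally, $n_\nu b_\nu^{2m+2}\ge\nu^{1/2}\to\infty$, and each of the three norms dominates a multiple of the $L_1(K)$-norm. □

**Remark 3.** The required smoothness can change with $d$. Let
$$p_\vartheta(z)=1+\theta z+\dots+\theta^qz^q,\qquad0<|\theta|<1,\quad q\ge2.$$
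Then $m=q$ for $d=1$. For $d\ge2$ we have $m=1$, because $(1-\theta z)p_\vartheta(z)=1-(\theta z)^{q+1}$. Consider the densities supported in $[-1,1]$ with $\ell^{1/(2q)}\varphi\in L_1\cap L_\infty$. By Theorem 4, the marginal density is estimable at the rate $n^{-1/2}$ for each of them. By Theorem 5 with $w=\ell^{1/q}$, no estimator achieves this for the bivariate density for all of them.

If, on the other hand, all zeros of $p_\vartheta$ are real and have the same sign, Descartes' rule of signs gives $m=q$ for every $d$. The logarithmic weight is then the same in all dimensions. □
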